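# Optimal Learning Rates for Linear Targets in Non-Interpolating Ridge Regression with a Fixed Dirichlet Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talwai and Simchi-Levi obtain learning rates from an isocapacitary condition when the RKHS norm comes from a Dirichlet form. We determine how fast ridge regression with a kernel of this kind can learn a linear function of $d$ variables. The best possible mean squared error is of order $n^{-4/5}$ for $d=1$, $(n\log n)^{-1/2}$ for $d=2$, and $n^{-2/(d+2)}$ for $d\ge3$. The lower bound covers every fixed Dirichlet kernel of finite trace, every absolutely continuous design on a bounded domain, and almost every linear target. It holds at infinitely many $n$, for every deterministic regularization parameter whose statistical dimension is at most $n/2$. For the uniform design we construct bounded Dirichlet kernels, nonlocal when $d\ge2$, that attain these rates at all large $n$. A second construction shows that for $d\ge2$ the lower bound cannot be extended to all $n$.

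## 1 Introduction

Suppose we observe $n$ independent pairs $(X_i,Y_i)$ from the model

$$Y=f^*(X)+\varepsilon,\qquad X\sim\nu .$$

Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, ridge regression returns

$$f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\|f\|_K^2 ,$$

and we measure its performance by

$$R_n(f^*,\lambda)=\mathbb E\,\|f_{D,\lambda}-f^*\|_{L^2(\nu)}^2 .$$

Most bounds on $R_n$ take two inputs: the decay of the Mercer eigenvalues, and a source condition that places $f^*$ in a Hilbert scale [1, 3]. Talwai and Simchi-Levi [12] propose to infer the first input from geometry. For radial kernels they use the Fourier transform. Beyond the radial case, they assume that the RKHS norm comes from a Dirichlet form, and they compare the capacities of small annuli with the masses of small balls.

Their rates are nearly minimax over a Hilbert scale, but that scale is built from the kernel. This leaves open how good the rate can be for a target specified without reference to the kernel. Since Dirichlet forms are a very flexible class, one might expect a well-chosen form to learn smooth targets quickly.

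We answer this question for linear targets. The optimal rate is

$$\gamma_d(n)=\begin{cases}n^{-4/5},&d=1,\\ (n\log n)^{-1/2},&d=2,\\ n^{-2/(d+2)},&d\ge3.\end{cases}$$

Fix a Dirichlet kernel of finite trace and an absolutely continuous design on a bounded subset of $\mathbb R^d$. For almost every unit vector $\theta$, the risk at $f^*(x)=\theta\cdot x$ is at least of order $\gamma_d(n)$ for infinitely many $n$ (Theorem 4). The parameter $\lambda$ may be tuned with knowledge of $\theta$, provided it is deterministic and its statistical dimension is at most $n/2$. Conversely, for the uniform design, a suitable Dirichlet kernel attains $\gamma_d(n)$ at all large $n$ (Theorem 2).

For $d\ge3$, $\gamma_d(n)$ is the minimax rate over all Lipschitz functions. In this sense a Dirichlet kernel gains nothing from the target being linear, and no refinement of the capacity analysis can change this. The result concerns the Dirichlet part of [12] only, and does not restrict smoother radial kernels.

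## 2 Preliminaries

The estimator is linear in the responses: $f_{D,\lambda}(x)=\sum_{j=1}^n w_j(x)Y_j$, where $w(x)=(\mathbf K_n+n\lambda)^{-1}(K(X_j,x))_{j\le n}$ and $\mathbf K_n$ is the Gram matrix. Let $\bar f=\sum_j w_jf^*(X_j)$ be the noiseless fit, and let $X_0\sim\nu$ be independent of the data. For independent centered noise of variance $\sigma^2$,

$$R_n(f^*,\lambda)=\mathbb E\|\bar f-f^*\|_2^2+\sigma^2V_n(\lambda),\qquad V_n(\lambda)=\mathbb E\sum_{j=1}^n w_j(X_0)^2 .\tag{1}$$

### 2.1 Hilbert Scales

Let $T$ be the integral operator of $K$ on $L^2(\nu)$, with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_i$. The statistical dimension and the set of *non-interpolating* parameters are

$$\mathcal N(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad \Lambda_n=\{\lambda>0:\ \mathcal N(\lambda)\le n/2\}.$$

The parameters used in the upper bounds of [1, 3, 12] satisfy $\mathcal N(\lambda_n)/n\to0$, so they eventually lie in $\Lambda_n$.

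An *index function* is a continuous nondecreasing $\phi$ with $\phi(0)=0$ and $\phi>0$ elsewhere. Its Hilbert scale $\mathcal H^\phi$ consists of the functions $f=\sum_i a_ie_i$ with $\|f\|_\phi^2=\sum_i a_i^2/\phi(\mu_i)<\infty$. As in [12], $\mathcal H^\phi$ is *weakly embedded* in $L^\infty$ if $\mathcal H^{\phi^{1+\epsilon}}$ embeds compactly in $L^\infty$ for every $\epsilon>0$.

For $f\in L^2(\nu)$, let $f_\lambda$ minimize $\|f-g\|_2^2+\lambda\|g\|_K^2$ over $g\in\mathcal H_K$. The minimum value and the squared population bias $\|f-f_\lambda\|_2^2$ are, respectively,

$$A_f(\lambda)=\lambda\langle f,(T+\lambda)^{-1}f\rangle,\qquad B_f(\lambda)=\lambda^2\|(T+\lambda)^{-1}f\|_2^2 .$$

Both are quadratic forms in $f$ and nondecreasing in $\lambda$, and $B_f\le A_f$. For complex $f$ we add the contributions of the real and imaginary parts. We will use

$$\tfrac14B_f(\lambda)\le A_f(\lambda/2)-\tfrac12A_f(\lambda)\le\tfrac12B_f(\lambda),\qquad A_f(\lambda)\le\|f\|_2\,B_f(\lambda)^{1/2}.\tag{2}$$

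The first two inequalities hold because the middle term has spectral multiplier $\frac{\lambda^2/4}{(\mu+\lambda/2)(\mu+\lambda)}$. The last is Cauchy–Schwarz.

### 2.2 Potential Theory

We need only one property of Dirichlet forms. A *normal contraction* is a 1-Lipschitz map $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$.

**Definition 2.1.** Let $L\ge1$. We call $K$ an *$L$-Dirichlet kernel* if, for every $f\in\mathcal H_K$ and every normal contraction $\chi$, the function $\chi\circ f$ agrees $\nu$-a.e. with an element of $\mathcal H_K$ of norm at most $L\|f\|_K$.

Normal contractions do not increase a Dirichlet form $\mathcal E$ [4, Theorem 1.4.1]. The definition therefore covers the Dirichlet setting of [12], where $\nu\ll dx$ and $\|f\|_K^2$ is equivalent to $\mathcal E(f,f)+\|f\|_{L^2(dx)}^2$. We do not require locality or regularity.

Examples include the Laplace and Brownian kernels on an interval, regularized Laplacian kernels on finite graphs, and positive combinations of the same-cell indicators of nested partitions. The class is also closed under pullback by measurable feature maps.

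Applying $\chi$ to $f_\lambda$ gives

$$A_{\chi\circ f}(\lambda)\le L^2A_f(\lambda).\tag{3}$$

**Remark 1 (Notation).** We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, $|\cdot|$ for the Euclidean norm, and $k_x=K(x,\cdot)$. The relation $a\preceq b$ means $a\le Cb$ for large values of the running index, with $C$ independent of that index. We write $a\asymp b$ when $a\preceq b\preceq a$.

### 2.3 Assumptions

**Assumption 1.** $K$ is a measurable $L$-Dirichlet kernel, $\mathcal H_K$ is separable, and $\sum_i\mu_i=\int K(x,x)\,d\nu<\infty$.

**Assumption 2.** The functions $u_1,\dots,u_d$ lie in $L^2(\nu)$, and the random vector $u(X)=(u_1(X),\dots,u_d(X))$ has a Lebesgue density on $\mathbb R^d$.

**Assumption 3.** The noise is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

The targets will be the functions $\theta\cdot u$. The main case of Assumption 2 is $u(x)=x$ with an absolutely continuous design on a bounded domain. It also allows nonlinear targets, such as the components of a diffeomorphism. We assume no bounds on the density, no continuity of $K$, and no rate of eigendecay.

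Put $A=\sum_{k\le d}A_{u_k}$ and $B=\sum_{k\le d}B_{u_k}$. The following lemma says that a Dirichlet kernel can approximate these $d$ functions well only if it has many large eigenvalues.

**Lemma 1.** *Under Assumptions 1 and 2 there are $a_0,c_0>0$, depending only on $L$ and the law of $u(X)$, such that*

$$\#\{i:\mu_i>\lambda\}\ge c_0A(\lambda)^{-d/2}\qquad\text{whenever }A(\lambda)\le a_0 .$$

The reason is that, by (3), approximating $u$ forces the kernel to approximate the plane waves $e^{i\xi\cdot u}$ up to frequency about $A(\lambda)^{-1/2}$. This already limits the source conditions that linear functions can satisfy.

**Corollary 1.1.** *Suppose Assumptions 1 and 2 hold. Let $\phi$ be an index function with $t/\phi(t)$ nondecreasing, and suppose $u_1,\dots,u_d\in\mathcal H^\phi$. Then:*

1. *$\phi(\mu_m)\succeq m^{-2/d}$.*
2. *For $d\ge2$, $\mathcal H^\phi$ is not embedded in $L^\infty(\nu)$. For $d\ge3$ it is not even weakly embedded.*
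3. *Under Gaussian noise, the minimax risk over the unit ball of $\mathcal H^\phi$, among all estimators, is $\succeq n^{-2/(d+2)}$.*

In particular, for a Dirichlet kernel in dimension $d\ge3$, the embedding, growth and source conditions of [12] (Assumptions 1–3 there) cannot hold for all the coordinate functions. Corollary 1.1 concerns the worst function in a ball. Theorem 4 will show that a linear function is itself learned this slowly.

#### 2.3.1 Related Work

The closest lower bound for ridge regression at a fixed target is the saturation theorem of Li, Zhang and Lin [8]. For sufficiently regular kernels with $\mu_i\asymp i^{-1/p}$, $p<1$, it gives $n^{-2/(2+p)}$. This equals $\gamma_1(n)$ at $p=1/2$, but it is never larger than $n^{-2/3}$, and it needs the spectrum as an input.

Schölpple and Steinwart [10] show that for $d\ge3$ no RKHS with bounded kernel contains all Lipschitz functions on the cube. Corollary 1.1 is a quantitative relative of their theorem. Lemma 1 is also similar in spirit to bounds on the martingale dimension of a diffusion by its spectral dimension [2, 6].

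The exponent $2/(d+2)$ is known for two related estimators. Green, Balakrishnan and Tibshirani [5] obtain it for graph Laplacian smoothing in low dimensions, as a worst case over a Sobolev ball. Tan, Agarwal and Yu [13] prove it as a lower bound on linear targets for decision trees that average within leaves. We know of no earlier lower bound covering all Dirichlet kernels, and of no earlier appearance of $\gamma_2(n)$ in this problem. The later work [11] regresses with unbounded Green functions truncated at a level depending on $n$, and falls outside our setting.

Several tools are borrowed. Averaging over plane waves to bound eigenvalues goes back to Kröger [7]. Our use of leave-one-out identities and exchangeability follows Mourtada and Rosasco [9]. The forms in Appendix B are sums of one-dimensional Krein–Feller forms, which appear in the study of particle systems with membranes [14]. What is new in that appendix is the choice of membranes and the bias estimate.

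### 2.4 Results

We begin with what can be achieved.

**Theorem 2.** *Let $\nu$ be uniform on $[0,1)^d$, $d\ge1$, and suppose Assumption 3 holds. There are a bounded 1-Dirichlet kernel satisfying Assumption 1, and parameters $\lambda_n$ lying in $\Lambda_n$ for large $n$, such that*

$$\sup_{|\theta|\le1}R_n(\theta\cdot x,\lambda_n)\preceq\gamma_d(n).$$

*For $d\ge3$ the same bound holds uniformly over all 1-Lipschitz targets bounded by 1.*

For $d\ge2$ the kernel is built by placing a semipermeable membrane on every dyadic hyperplane. Its form is nonlocal, and its functions may jump across these hyperplanes.

The converse rests on a bias–variance lower bound with no remainder term.

**Lemma 3.** *Suppose Assumptions 1–3 hold. For all $f^*\in L^2(\nu)$, $n\ge1$ and $\lambda>0$, we have $R_n(f^*,\lambda)\ge B_{f^*}(\lambda)/4$. If also $\lambda\in\Lambda_n$ and $A(\lambda)\le a_0$, then*

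$$R_n(f^*,\lambda)\ge\frac{B_{f^*}(\lambda)}4+\frac{c_0\sigma^2}{n\,A(\lambda)^{d/2}} .$$

**Theorem 4.** *Suppose Assumptions 1–3 hold. There is $c>0$, depending only on $L$, $\sigma$ and the law of $u(X)$, with the following properties.*

*(a) For every $n\ge1$ and every $\lambda\in\Lambda_n$,*

$$\max_{k\le d}R_n(u_k,\lambda)\ge c\,n^{-4/(d+4)} .$$

*(b) There is a positive semidefinite quadratic form $Q$ on $\mathbb R^d$ of trace one such that, for every unit vector $\theta$,*

$$\limsup_{n\to\infty}\ \frac{\inf_{\lambda\in\Lambda_n}R_n(\theta\cdot u,\lambda)}{\gamma_d(n)}\ \ge\ c\,Q(\theta).$$

*In particular, the left side is positive for all unit vectors outside a proper subspace.*

The constant in (a) does not otherwise depend on the kernel, so (a) also applies to kernels chosen as a function of $n$ with $L$ fixed. The exceptional subspace in (b) is necessary. Indeed, the one-dimensional kernel of Theorem 2, applied to the first coordinate, learns $x_1$ at rate $n^{-4/5}$.

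Informally, the three regimes reflect whether Brownian motion hits points. For $d\ge2$ it does not, so a process with a finite Green function on the diagonal must meet obstacles at infinitely many scales. Each obstacle bends the fit away from a linear function. In the critical dimension two, logarithmically weak obstacles suffice, which accounts for the factor $(\log n)^{-1/2}$.

The obstacles may be placed at widely separated scales. For this reason the limit superior in (b) cannot be replaced by a limit inferior.

**Theorem 5.** *Let $\nu$ be uniform on $[0,1)^d$, $d\ge2$, and suppose Assumption 3 holds. There is a bounded 1-Dirichlet kernel satisfying Assumption 1 such that, along a subsequence of sample sizes and for suitable $\lambda_n\in\Lambda_n$,*

$$\sup_{|\theta|\le1}R_n(\theta\cdot x,\lambda_n)\preceq n^{-2/(d+1)}\log^2n .$$

For $d=2$ this matches Theorem 4(a) up to the logarithmic factor.

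## 3 Conclusion

The contraction property that gives access to capacities and Markov processes also limits what ridge regression can learn. For a fixed Dirichlet kernel and non-interpolating regularization, the best rate on linear targets that can be sustained over all sample sizes is exactly $\gamma_d(n)$. From dimension three onward this is the Lipschitz rate. We have not treated data-dependent choices of $\lambda$, or parameters with $\mathcal N(\lambda)>n/2$. In particular, we leave open whether a nearly interpolating fit can do better.

## A Proofs of Lemma 1 and Corollary 1.1

Let $p$ be the density of $u(X)$. Fix $M$ so that $G=\{x:p(u(x))\le M\}$ has $\nu(G)\ge15/16$. Given $\lambda$, set

$$r^2=512L^2A(\lambda)>0,\qquad \omega=M(2\pi r^2)^{d/2}.$$

Choose $a_0$ so that $A(\lambda)\le a_0$ implies $\omega\le1/16$. Define $c_0$ by $c_0A(\lambda)^{-d/2}=1/(32\omega)$. Both constants depend only on $L$, $M$ and $d$.

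Let $\xi\sim N(0,r^{-2}I_d)$, so that $\mathbb E_\xi e^{i\xi\cdot z}=g_r(z):=e^{-|z|^2/(2r^2)}$. Define

$$a_\xi=\mathbf 1_G\,e^{i\xi\cdot u},\qquad b_\xi=e^{i\xi\cdot u}-1,$$

$$\Gamma(x,y)=\mathbb E_\xi\big[\overline{a_\xi(x)}\,b_\xi(y)\big]=\mathbf 1_G(x)\big[g_r(u(x)-u(y))-g_r(u(x))\big].$$

**Lemma A.1.** *If $A(\lambda)\le a_0$, then $0\le\Gamma(x,x)\le1$ and*

$$\int\Gamma(x,x)\,d\nu\ge\frac78,\qquad \iint\Gamma^2\,d\nu\,d\nu\le2\omega,\qquad \mathbb E_\xi A_{b_\xi}(\lambda)\le\frac1{256}.$$

*Proof.* For every $z\in\mathbb R^d$ we have $\int_Gg_r(u(x)-z)\,d\nu(x)\le M\int_{\mathbb R^d} g_r=\omega$. Since $\Gamma(x,x)=\mathbf 1_G(x)(1-g_r(u(x)))$, its integral is at least $15/16-\omega\ge7/8$. The second inequality follows from $(s-t)^2\le s+t$ for $s,t\in[0,1]$.

Both $\sin$ and $\cos-1$ are normal contractions, so (3) gives $A_{b_\xi}\le2L^2A_{\xi\cdot u}$. The quadratic form $\xi\mapsto A_{\xi\cdot u}(\lambda)$ has trace $A(\lambda)$, so its mean is $A(\lambda)/r^2$. This gives the third inequality. ∎

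*Proof of Lemma 1.* Let $P$ be the orthogonal projection onto the span of the $e_i$ with $\mu_i>\lambda$. Write $m$ for its rank and $P(x,y)$ for its kernel.

Since $\lambda/(\mu+\lambda)\ge1/2$ for $\mu\le\lambda$, we have $\|f-Pf\|_2^2\le2A_f(\lambda)$. As $\|a_\xi\|_2\le1$, Lemma A.1 gives $\mathbb E_\xi|\langle b_\xi-Pb_\xi,a_\xi\rangle|\le1/8$. It also gives $\mathbb E_\xi\langle b_\xi,a_\xi\rangle\ge7/8$. Hence, by Cauchy–Schwarz,

$$\frac34\le\mathbb E_\xi\langle Pb_\xi,a_\xi\rangle=\iint P(x,y)\Gamma(x,y)\,d\nu\,d\nu\le\sqrt{2\omega m}.$$

Thus $m\ge9/(32\omega)\ge c_0A(\lambda)^{-d/2}$. ∎

*Proof of Corollary 1.1.* (1) We have $\lambda\phi(\mu)/(\mu+\lambda)\le\phi(\lambda)$. For $\mu\le\lambda$ this follows from the monotonicity of $\phi$, and for $\mu>\lambda$ from that of $t/\phi(t)$. Therefore $A(\lambda)\le\phi(\lambda)\sum_k\|u_k\|_\phi^2$, which tends to zero with $\lambda$. By Lemma 1, $T$ has infinite rank, and $m\ge c_0A(\mu_m)^{-d/2}$ for large $m$. The claim follows.

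(2) If $\mathcal H^\psi$ embeds in $L^\infty(\nu)$ with norm $C$, then $\sum_{i\le m}\psi(\mu_i)e_i^2\le C^2$ almost everywhere, for each $m$. Integrating gives $\sum_i\psi(\mu_i)<\infty$. By part (1), this fails for $\psi=\phi$ when $d\ge2$, and for $\psi=\phi^{3/2}$ when $d\ge3$.

(3) Let $m=\lceil n^{d/(d+2)}\rceil$. By part (1), for a small constant $b>0$, the unit ball contains the $2^m$ functions $bn^{-1/2}\sum_{i\le m}\pm e_i$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2b^2/\sigma^2$. Take $b$ small enough that this is at most $1/2$.

By Pinsker's inequality, under uniformly random signs any rule misidentifies each sign with probability at least $1/4$. Each wrong sign of an estimated coefficient costs at least $b^2/n$. The minimax risk is therefore at least $mb^2/(4n)$, as in Assouad's lemma. ∎

## B Proof of Theorem 2

Let $I=[0,1)$, and let $\rho$ be a finite measure on $(0,1)$, which plays the role of electrical resistance. For functions of the form

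$$v(x)=c+\int_{(0,x]}F\,d\rho,\qquad F\in L^2(\rho),\tag{4}$$

put $\mathcal E_\rho(v)=\int F^2d\rho$. Put $\mathcal E_\rho=\infty$ on the rest of $L^2(I)$. On $L^2(I^d)$ define

$$\|f\|_K^2=\|f\|_2^2+\sum_{k=1}^d\int_{I^{d-1}}\mathcal E_\rho\big(x_k\mapsto f(x)\big)\prod_{l\ne k}dx_l .\tag{5}$$

For an interval $J$, we write $|J|$ for its length and $J^\circ$ for its interior.

**Lemma B.1.** *Suppose $|J|\rho(J^\circ)\le t_j$ for all dyadic intervals $J$ of length $2^{-j}$, and $\sum_j(2^{jd}t_j)^{1/2}<\infty$. Then:*

*(i) Formula (5) is the norm of a bounded 1-Dirichlet kernel satisfying Assumption 1.*

*(ii) If $I$ is partitioned into $m$ intervals with $|J|\rho(J^\circ)\le t$, then $\mu_{m^d+1}\le t$.*

*(iii) If $v$ is given by (4) with $F\in H^1(0,1)$ and $F(0)=F(1)=0$, then for each coordinate $x_k$,*

$$B_{x_k}(\lambda)^{1/2}\le\|v-x\|_{L^2(I)}+\lambda\|v\|_{L^2(I)}+\lambda\|F'\|_{L^2(I)} .$$

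*Proof.* Weak compactness of bounded sets in $L^2(\rho)$ shows that $\mathcal E_\rho$ is lower semicontinuous on $L^2(I)$. By Fatou's lemma, (5) is lower semicontinuous on $L^2(I^d)$, so its domain is a Hilbert space. This space is separable, because the adjoint of its injection into $L^2$ has dense range.

If $\chi$ is 1-Lipschitz, then $|d(\chi\circ v)|\le|F|\,d\rho$ as measures. Hence $\mathcal E_\rho(\chi\circ v)\le\mathcal E_\rho(v)$, and normal contractions do not increase (5).

The squared oscillation of $v$ on $J^\circ$ is at most $\rho(J^\circ)\int_{J^\circ}F^2d\rho$. Given a partition as in (ii), let $\Pi^{(k)}$ average over its intervals in the $k$-th variable, and let $\Pi=\prod_k\Pi^{(k)}$. These projections commute, so $1-\Pi\le\sum_k(1-\Pi^{(k)})$. Therefore

$$\|f-\Pi f\|_2^2\le t\|f\|_K^2 .$$

Since $\Pi$ has rank $m^d$, the min–max principle gives (ii).

Let $\Pi_j$ be this projection for the dyadic partition of level $j$. Then

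$$\|\Pi_{j+1}f-\Pi_jf\|_\infty\le2^{(j+1)d/2}\|\Pi_{j+1}f-\Pi_jf\|_2\le2^{(j+1)d/2}t_j^{1/2}\|f\|_K .$$

So $\Pi_jf$ converges uniformly to a measurable version of $f$. With this version, the point evaluations are uniformly bounded functionals. This proves (i).

For (iii), let $w=c'+\int_{(0,x]}\tilde F\,d\rho$. Fubini's theorem and the boundary conditions give $\int F\tilde F\,d\rho=-\int F'w\,dx$. Hence $\langle v(x_k),f\rangle_K=\langle h,f\rangle$ for all $f\in\mathcal H_K$, where $h(x)=(v-F')(x_k)$. In other words, $v(x_k)=Th$. Now write $x_k=(x_k-v(x_k))+Th$, and use $\|\lambda(T+\lambda)^{-1}\|\le1$ and $\|\lambda(T+\lambda)^{-1}T\|\le\lambda$. ∎

In each case below $n\lambda_n\to\infty$. Thus for large $n$, Lemma E.2 applies and $\mathcal N(\lambda_n)\le\sum_i\mu_i/\lambda_n\le n/2$. Also $B_{\theta\cdot x}\le\sum_kB_{x_k}$ for $|\theta|\le1$, so it suffices to bound the bias of each coordinate.

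### B.1 Dimension one

Let $a(x)=(x(1-x))^{3/4}$ and $d\rho=dx/a$. Lemma B.1 applies with $t_j\asymp2^{-5j/4}$. Since $a'\in L^2$, the choice $F=a$, $v(x)=x$ gives $B_x(\lambda)\le C\lambda^2$.

Cut $I$ at the multiples of $1/m$ and at the $m$-quantiles of $\rho$. This gives at most $2m$ intervals with $|J|\rho(J^\circ)\le\rho(I)/m^2$, so $\mu_i\preceq i^{-2}$. Lemma E.2 with $\lambda_n=n^{-2/5}$ and $m=\lceil n^{1/5}\rceil$ gives $R_n\preceq n^{-4/5}$.

### B.2 Dimension at least three

The following kernel will be used for every $d\ge2$. Let

$$W_j=2^{-j(d-2)}(j+1)^{-3}\quad(j\ge0),\qquad D_i=W_{i-1}-W_i\quad(i\ge1).$$

The *points of level $i$* are the $2^{i-1}$ odd multiples of $2^{-i}$ in $(0,1)$. Let $\rho$ give mass $2^{1-i}D_i$ to each of them.

A dyadic interval of length $2^{-j}$ has $\rho(J^\circ)=2^{-j}W_j$. So Lemma B.1 applies with

$$t_j=4^{-j}W_j=2^{-jd}(j+1)^{-3}.$$

Part (ii) gives $\sum_{i>2^{jd}}\mu_i^2\le\sum_{l\ge j}2^{(l+1)d}t_l^2\le2^{d+1}2^{jd}t_j^2$. When $nt_j$ is large, Lemma E.2 with $m=2^{jd}$ therefore yields

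$$R_n(f^*,t_j)\preceq B_{f^*}(t_j)+\frac{2^{jd}}n+\frac1{(nt_j)^2}.\tag{6}$$

Fix $j$ and put $r=2^{-j}$. Let $\rho_>$ be the restriction of $\rho/W_j$ to the levels above $j$. This is a probability measure. Its distribution function $v_0(x)=\rho_>((0,x])$ has $\mathcal E_\rho(v_0)=1/W_j$.

The number of level-$i$ points in $(0,x]$ differs from $2^{i-1}x$ by at most $1/2$. Hence

$$|v_0(x)-x|\le\frac1{W_j}\sum_{i>j}2^{-i}D_i\le r\,\max_{i>j}\frac{D_i}{W_j}\le r .\tag{7}$$

Let $f^*$ be 1-Lipschitz and bounded by 1, and put $g(x)=f^*(v_0(x_1),\dots,v_0(x_d))$. Then $\|g-f^*\|_2^2\le dr^2$ and $\|g\|_K^2\le1+d/W_j$. Consequently

$$B_{f^*}(t_j)\le A_{f^*}(t_j)\le(2d+1)4^{-j}.$$

Take $\lambda_n=t_j$ with $2^j\asymp n^{1/(d+2)}$. Then $nt_j\asymp4^jj^{-3}$, and (6) gives $R_n\preceq n^{-2/(d+2)}$. The coordinates are among these targets, so this proves the theorem for $d\ge3$.

### B.3 Dimension two

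Here we must gain a factor $1/j$ in the squared bias. We do so by correcting $v_0$ near each membrane of level at most $j$. Let $j\ge4$. Since $D_i\le3i^{-4}$, (7) improves to $|v_0-x|\le3r/j$.

For $q\in r\mathbb Z\cap[0,1]$ define the tent function $\tau_q(x)=(1-2|x-q|/r)_+$. The supports of these tents cover $I$ and have disjoint interiors.

Let $0<q<1$. The tent $\tau_q$ vanishes at the points of level $j+1$. For $i\ge j+2$, the points of level $i$ form a midpoint rule that is exact on each linear piece of $\tau_q$. Hence

$$\beta:=\int\tau_q\,d\rho_>=\frac r2\cdot\frac{W_{j+1}}{W_j}\in\Big[\frac r4,\frac r2\Big].$$

For $0<q<1$ put $b_q=\rho(\{q\})/W_j$ and $\alpha_q=b_q/(b_q+\beta)$. At the endpoints $q=0,1$ put $b_q=0$ and $\alpha_q=1$. Define

$$F=\frac1{W_j}\Big(1-\sum_q\alpha_q\tau_q\Big),\qquad v(x)=\frac\beta2+\int_{(0,x]}F\,d\rho .$$

Then $F$ is Lipschitz and $F(0)=F(1)=0$. Writing $\delta_q$ for the point mass at $q$,

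$$F\rho=\rho_>+\sum_qz_q,\qquad z_q=(1-\alpha_q)b_q\,\delta_q-\alpha_q\tau_q\,\rho_> .$$

For $0<q<1$, the positive and negative parts of $z_q$ both have mass $\alpha_q\beta$. The measure $z_0$ has total mass $-\beta/2$, which cancels the constant in $v$, and $z_1$ affects only the last tent. Therefore, almost everywhere on the support of $\tau_q$,

$$|v-v_0|\le\alpha_qr,\qquad t_j|F'|=2\alpha_qr .$$

Lemma B.1(iii) now gives

$$B_{x_k}(t_j)\preceq\frac{r^2}{j^2}+t_j^2+r^3\sum_q\alpha_q^2 .$$

Let $i_0=\lceil j-\log_2j\rceil\ge j/2$. Including the endpoints, there are $2^{i_0}+1\preceq2^j/j$ points of level at most $i_0$, and each has $\alpha_q\le1$. A point of level $i\in(i_0,j]$ has $\alpha_q\le4b_q/r\preceq2^{j-i}/j$. Thus

$$\sum_q\alpha_q^2\preceq\frac{2^j}j+\sum_{i>i_0}2^i\,\frac{4^{j-i}}{j^2}\preceq\frac{2^j}j ,$$

and $B_{x_k}(t_j)\preceq4^{-j}/j$.

Take $\lambda_n=t_j$ with $4^j\asymp\sqrt{n/\log n}$. The first two terms of (6) are then $\preceq(n\log n)^{-1/2}$, and the third is $\preceq n^{-1}\log^5n$. This completes the proof of Theorem 2. ∎

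## C Proofs of Lemma 3 and Theorem 4

*Proof of Lemma 3.* We bound the two terms of (1) separately.

The function $\bar f$ minimizes the ridge objective with noiseless labels. Comparing it with $f^*_\lambda$ and taking expectations gives $\lambda\mathbb E\|\bar f\|_K^2\le A_{f^*}(\lambda)$. On the other hand, every element of $\mathcal H_K$, and in particular $\bar f$, satisfies

$$\|\bar f-f^*\|_2^2+\tfrac\lambda2\|\bar f\|_K^2\ge A_{f^*}(\lambda/2).$$

Together with (2), these give

$$\mathbb E\|\bar f-f^*\|_2^2\ge A_{f^*}(\lambda/2)-\tfrac12A_{f^*}(\lambda)\ge\tfrac14B_{f^*}(\lambda).$$

Now suppose $\lambda\in\Lambda_n$ and $A(\lambda)\le a_0$. Let $S$ be the smoothing matrix of $X_0,\dots,X_n$, defined in Appendix E. By Lemma E.1(ii), for each $\xi$,

$$\mathbb E\Big|b_\xi(X_0)-\sum_{j=0}^nS_{0j}b_\xi(X_j)\Big|^2\le A_{b_\xi}(\lambda).$$

Multiply the expression inside the modulus by $\overline{a_\xi(X_0)}$, and average over the sample and over $\xi$. Cauchy–Schwarz and Lemma A.1 give

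$$\Big|\mathbb E\Big[\Gamma(X_0,X_0)-\sum_{j=0}^nS_{0j}\Gamma(X_0,X_j)\Big]\Big|\le\frac1{16}.$$

By Lemma E.1(iii), the term $j=0$ has mean at most $\mathbb ES_{00}\le1/2$. This is the only place where $\lambda\in\Lambda_n$ is used. It follows that

$$\mathbb E\sum_{j=1}^nS_{0j}\Gamma(X_0,X_j)\ge\frac78-\frac12-\frac1{16}>\frac14 .$$

By Lemma E.1(i), $|S_{0j}|\le|w_j(X_0)|$. Cauchy–Schwarz and Lemma A.1 then give $1/16\le V_n(\lambda)\cdot2n\omega$. Hence $V_n(\lambda)\ge1/(32n\omega)=c_0A(\lambda)^{-d/2}/n$. ∎

*Proof of Theorem 4(a).* By (2) and Cauchy–Schwarz, $B(\lambda)\ge A(\lambda)^2/\mathbb E|u(X)|^2$. Some $k$ has $B_{u_k}(\lambda)\ge B(\lambda)/d$.

If $A(\lambda)>a_0$, Lemma 3 bounds $R_n(u_k,\lambda)$ below by a constant. Otherwise it gives a constant multiple of

$$A(\lambda)^2+n^{-1}A(\lambda)^{-d/2}\ge n^{-4/(d+4)} .\qquad∎$$

*Proof of Theorem 4(b).* For $d=1$ this follows from (a), so let $d\ge2$.

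Let $P_0$ be the projection onto $\ker T$. Then $B_{\theta\cdot u}(\lambda)\ge\|P_0(\theta\cdot u)\|_2^2$ for all $\lambda$. If this quadratic form in $\theta$ is nonzero, normalize it to obtain $Q$, and Lemma 3 finishes the proof. We may therefore assume it is zero, in which case $A(\lambda)\to0$ as $\lambda\to0$.

*Step 1: a convergent series.* Write $A_k=A(2^{-k})$. Since

$$\sum_{k\ge0}2^{-k}\,\#\{i:\mu_i>2^{-k}\}\le2\sum_i\mu_i<\infty,$$

Lemma 1 gives

$$\sum_k2^{-k}A_k^{-d/2}<\infty .\tag{8}$$

*Step 2: scales with large bias.* Define $\eta_k$ by $2A_{k+1}=(1+\eta_k)A_k$. By (2), $\eta_k\ge0$ and $B(2^{-k})\ge\eta_kA_k$. For large $k$, put $h_k=\log(1/A_k)$ if $d=2$, and $h_k=1$ if $d\ge3$.

We claim that $\eta_k\ge1/(4h_k)$ for infinitely many $k$. Suppose not.

- If $d\ge3$, then eventually $A_{k+1}\le\frac58A_k$. Since $(8/5)^{3/2}>2$, the terms of (8) eventually increase, a contradiction.
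- If $d=2$, then $\eta_k\to0$, so $h_k/k\to\log2$. Hence eventually $\eta_k\le1/k$, which gives $2^kA_k\preceq k$. The terms of (8) are then $\succeq1/k$, again a contradiction.

*Step 3: the sample sizes.* Restrict to the indices $k$ given by the claim. The forms $\theta\mapsto B_{\theta\cdot u}(2^{-k})/B(2^{-k})$ are positive semidefinite with trace one. Along a further subsequence they converge to a form $Q$ of the same kind. Set

$$n_k=\big\lceil h_kA_k^{-1-d/2}\big\rceil .$$

Fix a unit vector $\theta$ with $Q(\theta)>0$, a large $k$ in the subsequence, and $\lambda\in\Lambda_{n_k}$.

If $\lambda\ge2^{-k}$, then Lemma 3 and the monotonicity of the bias give

$$R_{n_k}(\theta\cdot u,\lambda)\ge\tfrac14B_{\theta\cdot u}(2^{-k})\ge\frac{Q(\theta)}{32}\cdot\frac{A_k}{h_k}.$$

If $\lambda<2^{-k}$, then $A(\lambda)\le A_k\le a_0$, and Lemma 3 gives

$$R_{n_k}(\theta\cdot u,\lambda)\ge\frac{c_0\sigma^2}{n_kA_k^{d/2}}\ge\frac{c_0\sigma^2}2\cdot\frac{A_k}{h_k}.$$

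The ratio $A_k/(h_k\gamma_d(n_k))$ tends to $1$ when $d\ge3$. It tends to $\sqrt2$ when $d=2$, because then $\log n_k\sim2h_k$. Since $Q(\theta)\le1$, the result follows. ∎

## D Proof of Theorem 5

We use Lemma B.1 with a different resistance measure. Let $\ell_0=1$, $\ell_k=2^{\ell_{k-1}}$ and $r_k=2^{-\ell_k}$, so that $\ell_k=1/r_{k-1}$. Extend $a(x)=(x(1-x))^{3/4}$ periodically, and put $F_k(x)=a(\ell_kx)$. This function vanishes exactly on $r_{k-1}\mathbb Z$.

Let $\rho_k$ give mass $r_k/F_k(q)$ to each $q\in(0,1)\cap(r_k\mathbb Z\setminus r_{k-1}\mathbb Z)$. Since $1/a$ is convex on $(0,1)$, the total mass of $\rho_k$ is at most $C_0=\int_0^1dx/a$. Define

$$\rho=\sum_{k\ge1}s_k\rho_k,\qquad s_k=r_k^{d-1}/\ell_k .$$

The tail $\sum_{l\ge k}s_l\rho_l$ has mass at most $2C_0s_k$. For $\ell_{k-1}\le j<\ell_k$ we may therefore take $t_j=2C_0s_k2^{-j}$. These indices contribute $O(\ell_k^{-1/2})$ to $\sum_j(2^{jd}t_j)^{1/2}$, so Lemma B.1 applies.

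Fix a large $k$, write $r=r_k$ and $\ell=\ell_k$, and take

$$n=r^{-(d+1)},\qquad \lambda=s_kr,\qquad m=r^{1-d}.$$

Then $n\lambda=1/(\ell r)\to\infty$, so $\lambda\in\Lambda_n$ and Lemma E.2 applies.

*Bias.* Take $F=F_k/s_k$ and $c=0$ in (4). The measure $F\rho$ consists of a mass $r$ at each atom of $\rho_k$, together with a remainder of total mass $\preceq s_{k+1}/s_k\le\ell r$. Hence $|v-x|\preceq\ell r$. Also $\lambda\|F'\|_{L^2(I)}=\ell r\|a'\|_{L^2(I)}$. By Lemma B.1(iii), the squared bias of every coordinate is $\preceq\ell^2r^2$.

*Eigenvalues.* For an integer $N\ge\ell$, cut $I$ at the multiples of $1/N$, at the points of $r_{k-1}\mathbb Z$, and at the $N$-quantiles of $\sum_{l\ge k}s_l\rho_l$. This gives at most $3N$ intervals with $|J|\rho(J^\circ)\le2C_0s_k/N^2$. Hence $\mu_i\preceq s_ki^{-2/d}$ for $i>(3\ell)^d$, and in particular for $i>m$. Therefore

$$\lambda^{-2}\sum_{m<i\le r^{-d}}\mu_i^2\preceq r^{-2}\sum_{m<i\le r^{-d}}i^{-4/d}\preceq r^{1-d}.$$

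For the last step, the sum over $i$ is $O(r)$ when $d=2$, $O(1)$ when $d=3$, $O(\ell)$ when $d=4$, and $O(r^{4-d})$ when $d\ge5$.

For $i>r^{-d}$ we have $\mu_i\le t_{\ell}\preceq s_{k+1}\le2^{-1/r}$. Since $\sum_i\mu_i<\infty$, these indices contribute $o(1)$ to $\lambda^{-2}\sum_{i>m}\mu_i^2$.

Lemma E.2 now gives, uniformly over $|\theta|\le1$,

$$R_n(\theta\cdot x,\lambda)\preceq\ell^2r^2+\frac{r^{1-d}}n+(\ell r)^2\preceq n^{-2/(d+1)}\log^2n .\qquad∎$$

## E Auxiliary Results

In this appendix $K$ is any measurable kernel with separable RKHS and finite trace. Let $\mathbf K$ be the Gram matrix of $X_0,\dots,X_n$, and put

$$S=\mathbf K(\mathbf K+n\lambda)^{-1}.$$

For a function $f$, write $\mathbf f=(f(X_i))_{i=0}^n$. Let $(\varphi_i)$ be an orthonormal basis of $\mathcal H_K$ that diagonalizes $\int k_x\otimes k_x\,d\nu$. The positive eigenvalues of this operator are the $\mu_i$.

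**Lemma E.1.**

*(i) For $j\ge1$, $S_{0j}=(1-S_{00})\,w_j(X_0)$. Moreover, $\frac{n\lambda}{K(X_0,X_0)+n\lambda}\le1-S_{00}\le1$.*

*(ii) For $y\in\mathbb R^{n+1}$ and $g\in\mathcal H_K$, $|y-Sy|^2\le|y-\mathbf g|^2+n\lambda\|g\|_K^2$. Consequently, $\mathbb E|(\mathbf f-S\mathbf f)_0|^2\le A_f(\lambda)$ for real or complex $f\in L^2(\nu)$.*

*(iii) $\mathbb ES_{00}\le\mathcal N(\lambda)/n$.*

*Proof.* (i) Put $Z=(\mathbf K+n\lambda)^{-1}$, so that $1-S=n\lambda Z$. Block inversion gives $Z_{0j}=-Z_{00}w_j(X_0)$ and $Z_{00}\ge1/(K(X_0,X_0)+n\lambda)$. Also $S_{00}\ge0$, because $S$ is positive semidefinite.

(ii) The minimum over $g$ of the right side is $y^\top(1-S)y$, and $(1-S)^2\le1-S$. For the second claim, take $y=\mathbf f$ and $g=f_\lambda$. The right side has mean at most $(n+1)A_f(\lambda)$, and the $n+1$ coordinates of $\mathbf f-S\mathbf f$ are exchangeable. For complex $f$, treat the real and imaginary parts separately.

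(iii) Let $H=\sum_{j=0}^nk_{X_j}\otimes k_{X_j}$ and $\Phi(t)=t/(t+n\lambda)$, so that $\operatorname{tr}S=\operatorname{tr}\Phi(H)$. The function $\Phi$ is concave. Applying Jensen's inequality first to the spectral measures of $H$, and then to the expectation, gives

$$\mathbb E\operatorname{tr}S\le\sum_i\Phi\big(\mathbb E\langle\varphi_i,H\varphi_i\rangle_K\big)=\sum_i\Phi\big((n+1)\mu_i\big)\le\frac{n+1}n\,\mathcal N(\lambda).$$

By exchangeability, $\mathbb ES_{00}=\mathbb E\operatorname{tr}S/(n+1)$. ∎

The usual upper bound $A_{f^*}(\lambda)+\sigma^2\mathcal N(\lambda)/n$ is too coarse to detect the logarithmic gain in dimension two. We use the following refinement.

**Lemma E.2.** *Suppose Assumption 3 holds and $K(x,x)\le\kappa^2\le n\lambda$ for all $x$. Then for every $f^*\in L^2(\nu)$ and every integer $m\ge1$,*

$$R_n(f^*,\lambda)\le16B_{f^*}(\lambda)+4\sigma^2\Big(\frac mn+\frac1{n\lambda^2}\sum_{i>m}\mu_i^2+\frac{\kappa^4}{(n\lambda)^2}\Big).$$

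*Proof.* By Lemma E.1(i), $1-S_{00}\ge1/2$ and

$$f^*(X_0)-\bar f(X_0)=\frac{(\mathbf f^*-S\mathbf f^*)_0}{1-S_{00}} .$$

So (1) and exchangeability give

$$R_n(f^*,\lambda)\le\frac4{n+1}\Big(\mathbb E|\mathbf f^*-S\mathbf f^*|^2+\sigma^2\,\mathbb E\operatorname{tr}S^2\Big).\tag{9}$$

For the first term, let $g=f^*-f^*_\lambda$. The normal equation for $f^*_\lambda$ reads $\lambda f^*_\lambda=\int g(x)k_x\,d\nu$. Hence

$$f^*_\lambda=\frac1{(n+1)\lambda}\sum_{i=0}^ng(X_i)k_{X_i}+\zeta,\qquad \mathbb E\|\zeta\|_K^2\le\frac{\kappa^2B_{f^*}(\lambda)}{(n+1)\lambda^2}.$$

Evaluating at the sample points,

$$\mathbf f^*=\Big(1+\frac{\mathbf K}{(n+1)\lambda}\Big)\mathbf g+\boldsymbol\zeta .$$

Since $1-S=(1+\mathbf K/(n\lambda))^{-1}$, it maps the first summand to a vector of norm at most $|\mathbf g|$. By Lemma E.1(ii), $|(1-S)\boldsymbol\zeta|^2\le n\lambda\|\zeta\|_K^2$. Using $\kappa^2\le n\lambda$, we obtain

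$$\mathbb E|\mathbf f^*-S\mathbf f^*|^2\le4(n+1)B_{f^*}(\lambda).$$

For the second term, let $K'$ be $K$ with the terms $\varphi_i(x)\varphi_i(y)$ of its $m$ largest eigenvalues removed. Its Gram matrix $\mathbf K'$ is positive semidefinite, and $\mathbf K-\mathbf K'$ has rank at most $m$. By Weyl's inequalities,

$$\operatorname{tr}S^2\le m+\frac{\|\mathbf K'\|_F^2}{(n\lambda)^2}.$$

Separating the diagonal and off-diagonal entries,

$$\mathbb E\|\mathbf K'\|_F^2\le(n+1)\kappa^4+n(n+1)\sum_{i>m}\mu_i^2 .$$

Substituting these bounds into (9) proves the lemma. ∎
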